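# WindowFL: The Round Complexity of Federated Learning with Sticky Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sticky sampling saves downstream bandwidth in federated learning (FL). Only $R$ of the $K$ participants in a round are newcomers, and the rest come from a group of $S$ recently used clients. The known non-convex guarantee after $T$ rounds has leading term $\sqrt{(1+\sigma^2/E)/(RT)}$, where each participant draws $E$ gradients of variance $\sigma^2$.

We present *WindowFL*, which keeps the sampling rule and the assumptions on the objectives. With $N$ equally weighted clients, it attains the rate
$$
\frac{\sigma}{\sqrt{KET}}+\min\left\{\frac{\sigma}{\sqrt{RET}},\Big(\frac{\sigma^2S}{RKET^2}\Big)^{1/3}\right\}+\min\left\{\frac1{(RT)^{2/3}},\frac{\sqrt N}{RT}\right\}+\frac1T .
$$
We also prove a lower bound for all randomized first-order methods in high dimension. It matches the second term up to logarithms and the other three up to constants.

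## 1 Introduction

A client that has been idle for many rounds must download most of the model before it can train again. GlueFL (He et al., 2023) reduces this cost with *sticky sampling*, which favors recent participants. Its convergence theorem gives the rate that one would expect from the $R$ newcomers alone. This leaves open what the other $K-R$ participants can contribute.

The difficulty is that the sticky group helped to produce the current model. The group is a random sample of the population, but it is not independent of the point at which it is queried.

We show that returning clients can average out gradient noise, after a delay that we quantify. In the worst case they cannot reduce the cost of heterogeneity, which is governed by the turnover $R$. Both limitations persist after every client has participated many times, even if the server remembers everything.

Our contributions are as follows.

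- ⋆ We design an unbiased aggregation rule over windows of rounds. Its noise variance moves from that of $R$ clients per round to that of $K$ as the window grows (§3).
- ⋆ We improve the GlueFL guarantee. The leading noise term gains a factor $K/R$ in rounds, and the heterogeneity term falls from $T^{-1/2}$ to $T^{-2/3}$ and eventually $T^{-1}$ (Theorem 2).
- ⋆ We prove a nearly matching lower bound (Theorem 3). It identifies a regime in which the round complexity grows as $\sqrt S$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $N,\ S,\ K$ | sizes of the population, sticky group and cohort |
| $C,\ R$ | sticky participants and newcomers per round, $C+R=K$ |
| $T,\ E$ | rounds, and gradient calls per participation |
| $L,\ G,\ \sigma^2,\ \Delta$ | smoothness, Lipschitz constant, variance, initial gap |
| $\kappa$ | $N\sum_ip_i^2$, which is $1$ for equal weights |

## 2 Motivation and Background

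### 2.1 FL with Sticky Sampling

The objective is $F=\sum_{i=1}^Np_iF_i$ on $\mathbb R^d$, where $p_i\ge0$ and $\sum_ip_i=1$.

In round $t$, the cohort $\mathcal K_t$ consists of a uniform $C$-subset of the sticky group $\mathcal S_t$ and an independent uniform $R$-subset of its complement. We call the latter clients *newcomers*, whether or not they have participated before. After the round, they replace $R$ uniformly chosen sticky clients that did not participate. Throughout,
$$C,R\ge1,\qquad K\le S\le N/2,\qquad C/S\ge R/(N-S).$$
The last condition says that membership in the group does not lower the chance of selection.

### 2.2 Limitations of the Existing Guarantee

Treating $L,G,\Delta$ as constants, Theorem 2 of He et al. (2023) bounds the smallest squared gradient norm by
$$
O\Big(\sqrt{(1+\sigma^2/E)\,A/(KT)}+K/(TA)\Big),\qquad A=\frac KN\Big(\frac{S^2}C+\frac{(N-S)^2}R\Big)\sum_ip_i^2 .
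$$
Under the conditions above, $\kappa/(4R)\le A/K\le\kappa/R$. The resulting number of rounds for accuracy $\epsilon^2$ has order
$$
\frac{\kappa(1+\sigma^2/E)}{R\epsilon^4}+\frac{R}{\kappa\epsilon^2}.\tag{1}
$$
Adding sticky participants does not improve (1), and it comes with no lower bound.

### 2.3 Problem Setup

We fix the sampling rule and allow any *method* of the following kind. In each round the server sends arbitrary messages to the cohort. Each participant makes at most $E$ adaptive calls to its stochastic gradient oracle and replies. Randomness, memory and computation are unrestricted.

The server starts from $w^1=0$ and names a model $w^{t+1}$ after round $t$. The goal is
$$
\mathbb E\min_{t\le T+1}\|\nabla F(w^t)\|^2\le\epsilon^2.\tag{2}
$$

## 3 WindowFL Framework Design

### 3.1 Window Aggregation

A *window* consists of $B$ consecutive rounds with frozen query points. Condition on the history before it. Suppose that each participation of client $i$ returns an independent unbiased estimate $\hat h_{i,t}$ of a fixed vector $h_i$, with variance at most $V$.

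Let $\mu_i$ be the expected number of participations of $i$ in the window. It depends only on whether $i$ starts in the sticky group. We aggregate as
$$
\hat h=\sum_i\frac{p_i}{\mu_i}\sum_{t:\,i\in\mathcal K_t}\hat h_{i,t}.\tag{3}
$$
For $B=1$, these are the inverse propensity weights of GlueFL. Define
$$
\varphi(B)=\min\Big\{RB+\frac{RCB^2}S,\ KB\Big\},\qquad
\tau(n)=\frac nK+\min\Big\{\frac nR,\sqrt{\frac{nS}{RK}}\Big\}.
$$
Considering $C\ge K/2$ and $R\ge K/2$ separately gives $\varphi(2\tau(n))\ge n$. Also $\varphi(sB)\ge s\varphi(B)$ for $s\ge1$.

**Theorem 1 (Window Aggregation).** *There is a universal $M_*$ such that, for any real coefficients $p_i$, the estimate (3) has mean $\sum_ip_ih_i$ and variance at most*
$$
M_*N\sum_ip_i^2\Big(\frac{\|h_i\|^2}{RB}+\frac V{\varphi(B)}\Big).
$$

*Proof.* Number the rounds $0,\dots,B-1$. Put
$$r=\frac R{N-S},\qquad \lambda=1-\frac RS-r,\qquad \theta=\min\Big\{\frac{BC}S,\frac CR\Big\},$$
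so that $\varphi(B)=RB(1+\theta)$. We first show that
$$
\mu_i\ge\varphi(B)/(24N).\tag{4}
$$
If $\theta\le1$, this follows from $\mu_i\ge Br$. Otherwise $B\ge2$ and $R<C$, so $\lambda\ge1-2R/S\ge0$. The recursion $\Pr(i\in\mathcal S_{t+1})=\lambda\Pr(i\in\mathcal S_t)+r$ gives
$$
\Pr(i\in\mathcal S_t)\ge r\sum_{l<t}(1-2R/S)^l\ge\frac{rt}{1+2Rt/S}\ge\frac r3\min\{t,S/R\}.
$$
Multiplying by $C/S$ and summing over $t$ yields $\mu_i\ge rB\theta/12$, which proves (4).

The estimate is unbiased by the definition of $\mu_i$. Gradient noise contributes at most $\sum_ip_i^2V/\mu_i$ to the variance, and (4) bounds this term.

For the sampling variance, set $b_i=p_ih_i/\mu_i$, $Y_t=\sum_{i\in\mathcal K_t}b_i$ and $X_t=\sum_{i\in\mathcal S_t}b_i$. Then
$$
Y_t=(C/S-r)X_t+r\sum_ib_i+\zeta_t,\qquad X_{t+1}=\lambda X_t+r\sum_ib_i+\xi_t,
$$
where $\zeta_t$ and $\xi_t$ are martingale differences.

A sum over a uniform subset of fixed size has variance at most the inclusion probability times the sum of the squared norms. The departing clients form a uniform $R$-subset of $\mathcal S_t$, independent of the newcomers. Hence
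$$
\sum_t\mathbb E\|\zeta_t\|^2\le\sum_i\mu_i\|b_i\|^2,\qquad
\sum_t\mathbb E\|\xi_t\|^2\le\sum_i\Big(\frac RC\mu_i+Br\Big)\|b_i\|^2 .
$$
Unrolling the recursion gives $\sum_t(Y_t-\mathbb EY_t)=\sum_t\zeta_t+\sum_t\theta_t\xi_t$, where $\theta_t=(C/S-r)\sum_{l<B-1-t}\lambda^l\in[0,\theta]$. Since $\theta R/C\le1$, the sampling variance is at most
$$
2\sum_ip_i^2\|h_i\|^2\Big(\frac{1+\theta}{\mu_i}+\frac{\theta^2Br}{\mu_i^2}\Big).
$$
By (4) and $r\le2R/N$, the bracket is $O(N/(RB))$. ∎

### 3.2 Dyadic Gradient Tracking

WindowFL takes normalized steps and tracks the gradient through differences, as in SPIDER (Fang et al., 2018). The differences are arranged in a binary tree, following Asi et al. (2021) and Arora et al. (2023).

Let $n=\kappa\sigma^2/(E\epsilon^2)$. Let $Q=2^H$ be the largest power of two not exceeding $\min\{G/\epsilon,\sqrt{N/\kappa}\}$. For $0\le j\le H$, set
$$
\omega_j=\max\{2^{-j/2},2^{(j-H)/2}\},\qquad B_j=\Big\lceil\frac{\kappa4^j/R+2\tau(n)}{\omega_j}\Big\rceil .
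$$

**Algorithm 1 (WindowFL).** Set $w_0=0$ and $I=\lceil L\Delta/\epsilon^2\rceil$. For $k=0,\dots,I-1$:

1. If $Q$ divides $k$, compute an anchor $g_k$ at $w_k$ (§3.3).
2. Otherwise let $2^j$ be the largest power of two dividing $k$. Apply (3) for $B_j$ rounds to $h_i=\nabla F_i(w_k)-\nabla F_i(w_{k-2^j})$, with $\lfloor E/2\rfloor$ calls at each point. Set $g_k=g_{k-2^j}+\hat h$.
3. Set $w_{k+1}=w_k-(\epsilon/L)\,g_k/\|g_k\|$, with no move if $g_k=0$.

### 3.3 Anchors

If $G/\epsilon\le\sqrt{N/\kappa}$, an anchor applies (3) to $h_i=\nabla F_i(w_k)$ for $B_H$ rounds.

Otherwise the server keeps a table of vectors $y_i$, initially zero, in the manner of SAGA (Defazio et al., 2014). A *refresh* collects minibatch gradients $\hat g_{i,t}$ at the current model for $\lceil4M_*N/R+2\tau(n)\rceil$ rounds. It then sets
$$
y_i\leftarrow y_i+\mu_i^{-1}\sum_{t:\,i\in\mathcal K_t}(\hat g_{i,t}-y_i).
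$$
An anchor performs one refresh and returns $\sum_ip_iy_i$. The first anchor is preceded by $\lceil\log_2(G/(Q\epsilon))\rceil$ extra refreshes.

## 4 Convergence Analysis

### 4.1 Assumptions

We use the two assumptions of He et al. (2023), and we suppose $F(0)-\inf F\le\Delta$.

**Assumption 1 (Local Variance).** Each call of client $i$ uses fresh randomness and returns an unbiased estimate of $\nabla F_i$ with variance at most $\sigma^2$.

**Assumption 2 (Continuity and Smoothness).** Each $F_i$ is $G$-Lipschitz and $L$-smooth.

### 4.2 Convergence Results

**Theorem 2 (Upper Bound).** *Let $E\ge2$ and $\epsilon\le\min\{G,L\Delta/G\}$. Under Assumptions 1 and 2, WindowFL, run with a constant fraction of $\epsilon$, achieves (2) in*
$$
T=O\left(\frac{L\Delta}{\epsilon^2}\left[1+\frac{\min\{\kappa G/\epsilon,\sqrt{\kappa N}\}}R+\frac nK+\min\Big\{\frac nR,\sqrt{\frac{nS}{RK}}\Big\}\right]\right)
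$$
*rounds, where $n=\kappa\sigma^2/(E\epsilon^2)$. The hidden constant is universal.*

**Theorem 3 (Lower Bound).** *There is a universal $c>0$ with the following property. Let $p_i=1/N$ and $\mathcal L=\log(N+\sigma/\epsilon+G/\epsilon)$. Suppose that*
$$N\ge\max\{32S,1/c\},\qquad L\Delta\le G^2,\qquad \epsilon\mathcal L\le cL\Delta/G,\qquad T\ge S/R.$$
*If a method achieves (2) on every instance satisfying the assumptions, in every dimension, then*
$$
T\ge c\,\frac{L\Delta}{\epsilon^2}\left[1+\frac{\min\{G/\epsilon,\sqrt N\}}R+\frac nK+\frac1{\mathcal L^2}\min\Big\{\frac nR,\sqrt{\frac{nS}{RK}}\Big\}\right].
$$

The proofs are in Appendices A and B. Solving for $\epsilon^2$ with $L,G,\Delta$ constant gives the rate in the abstract.

**Comparison with GlueFL.** For constant $L,G,\Delta$, Theorem 2 is never worse in order than (1). The heterogeneity cost improves by a factor of at least $1/\epsilon$. Once $n\ge SK/R$, the noise cost improves by a factor $K/R$.

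In that regime every window has $B\ge S/R$ rounds and at most $S+RB$ distinct participants. Each downloads at most two query points. WindowFL therefore sends at most $4R$ model vectors per round on average, however large $K$ is.

**Comparison with free client selection.** With exact gradients and freely chosen cohorts, PAGE (Li et al., 2021) has the factor $1+\sqrt N/K$ at high accuracy. Theorem 3 shows that sticky sampling forces $1+\sqrt N/R$, even when $K$ is a constant fraction of $N$.

**Case Study.** Take $R=1$, $S=4K$, $N=128K$ and $n=K^{3/2}$. The first three terms in the bracket are $O(K^{1/2})$, while the last minimum equals $2K^{3/4}$. The interaction between noise and stickiness thus dominates the other costs by a polynomial factor.

**Scope.** WindowFL replaces local SGD with minibatch gradients, and its table stores $N$ vectors. Like the GlueFL theorem, our analysis does not cover masking. The lower bound uses a very large dimension and does not exclude faster methods in low dimension. We report no experiments.

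## 5 Related Work

**Correlated participation.** Wang and Ji (2022) obtain a $T^{-1/2}$ rate for mixing participation, with constants that depend on the participation process. Yi et al. (2024) propose using one cohort for several communication rounds. Neither determines the optimal dependence on turnover.

**Variance reduction.** SPIDER and PAGE give the optimal finite-sum query complexity. Patel et al. (2022) give optimal or nearly optimal federated rates under full participation and under cohorts drawn independently in each round. Sticky sampling lacks that independence, and Theorem 1 replaces it.

**Lower bounds.** Our proof uses chains hidden by random rotations (Carmon et al., 2020). The Bernoulli oracle and the gate that selects the last active link come from Arjevani et al. (2023).

The closest result is the $\Omega(\sqrt NL\Delta/\epsilon^2)$ bound of Peng et al. (2026) for individually smooth finite sums. Like them, we balance the length of a link against the number of components it needs. Their bound counts queries, as does the bound of Chen et al. (2026) under sample reuse. Dividing it by the calls available per round gives the factor $\sqrt N/(KE)$, whereas we obtain $\sqrt N/R$.

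Sample complexity, in the sense of Foster et al. (2019), counts distinct clients. That count stops at $N$, so it cannot yield Theorem 3 for a fixed population. The idea that an accurate answer identifies the samples behind it comes from fingerprinting arguments in adaptive data analysis (Hardt and Ullman, 2014).

## 6 Conclusions

We determined the dimension-free round complexity of non-convex FL under sticky sampling, up to a squared logarithm in one term. Turnover sets the cost of heterogeneity. The full cohort sets the eventual cost of noise, and the size of the sticky group sets how soon that benefit becomes available.

## A Proof of Theorem 2

### A.1 Progress and Final Convergence Result

Let $e_k=g_k-\nabla F(w_k)$. Smoothness gives
$$
F(w_{k+1})\le F(w_k)-\frac\epsilon L\big(\|\nabla F(w_k)\|-2\|e_k\|\big)+\frac{\epsilon^2}{2L}.
$$
Summing over $k$, we obtain
$$\min_k\|\nabla F(w_k)\|\le\frac32\epsilon+\frac2I\sum_k\|e_k\|.$$
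We show in §A.2 that $\mathbb E\|e_k\|^2=O(\epsilon^2)$. Squaring and rescaling $\epsilon$ then proves (2).

Level $j<H$ is used at most $I/2^j$ times. Since $I\ge G/\epsilon\ge Q$, there are $O(I/Q)$ anchors and extra refreshes. Each takes $O(B_H)$ rounds, because $N<4\kappa Q^2$ whenever the table is used. The total is therefore
$$
O\Big(I\sum_{j\le H}2^{-j}B_j\Big)
=O\Big(I\sum_{j\le H}\Big[2^{-j}+\frac{\kappa2^{(j+H)/2}}R+2^{-j/2}\tau(n)\Big]\Big)
=O\Big(I\Big[1+\frac{\kappa Q}R+\tau(n)\Big]\Big).
$$
This is the claimed bound.

### A.2 Bounded Tracking Error

Every reply has variance $V\le6\sigma^2/E$. At level $j$ we have $\|h_i\|\le2^j\epsilon$ and $\varphi(B_j)\ge n/\omega_j$. By Theorem 1, the window error has conditional mean zero and variance $O(\omega_j\epsilon^2)$.

The error $e_k$ is one anchor error plus at most one later window error from each level. Since $\sum_j\omega_j=O(1)$, it remains to bound the anchors.

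Without the table, $\|h_i\|\le G\le2Q\epsilon$, and Theorem 1 gives variance $O(\epsilon^2)$.

With the table, let $D=\mathbb E\sum_ip_i^2\|y_i-\nabla F_i(w)\|^2$ before a refresh at $w$. Apply Theorem 1 to $h_i=\nabla F_i(w)-y_i$, once with all coefficients $p_i$ and once with each coefficient alone. Both the anchor's mean squared error and the new value of $D$ are at most $D/4+O(\epsilon^2)$.

Between anchors the model moves by at most $Q\epsilon/L$. This changes $D$ to at most $2D+2\kappa Q^2\epsilon^2/N\le2D+2\epsilon^2$. Initially $D\le G^2/Q^2$, and the extra refreshes reduce it to $O(\epsilon^2)$. It then stays $O(\epsilon^2)$ by induction. ∎

## B Proof of Theorem 3

We reduce optimization to reaching a leaf of a tree (§B.1), and we count the rounds that this takes (§B.2). The lower-level arguments follow: the construction (§B.3), the absence of early stationary points (§B.4), and the information bound (§B.5). Symbols introduced in this appendix are local to it.

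### B.1 Progress in a Tree

A *design* has the following parts.

- A multiple $m\ge128$ of $64$. We write $m'=m/64$.
- A finite set $\mathcal Z$ of *atoms*, partitioned into *types* $\mathcal Z_1,\dots,\mathcal Z_m$. We write $\ell=\lceil\log_2|\mathcal Z|\rceil$.
- A number $0<\rho\le c_0/\ell$, where $c_0$ is a small universal constant.
- For each client, a law $\pi_i$ on $\mathcal Z$ that gives each type mass at most $1/(m\rho^2)$. The average $\pi$ of these laws gives each type mass in $[1/(2m),2/m]$.
- A tree of depth $J\ge1$. Each non-leaf node $a$ has a child $aW$ for every word $W\in\mathcal Z^{2^\ell}$ with at least $m'$ distinct atoms. We write $|a|$ for the depth of $a$.
- For each non-leaf node, a *barred set* $\mathcal B_a\subseteq\mathcal Z$ with $\pi(\mathcal B_a)\le1/8$.

A *state* $Z$ assigns a set $Z_a\subseteq\mathcal Z\setminus\mathcal B_a$ to each non-leaf node. The root is *open*, and $aW$ is open if all atoms of $W$ lie in $Z_a$. We require $Z_a=\emptyset$ whenever $a$ is closed.

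Each oracle call will *expose* at most one atom, chosen by the oracle's coins independently of the query. Start from the empty state $Z^0$. For $i\in\mathcal K_t$, obtain $Z^{t,i}$ from $Z^{t-1}$ as follows. Add the atoms exposed by $i$ in round $t$ at every open non-leaf node where they are not barred, and repeat until nothing changes. Set $Z^t=\bigcup_iZ^{t,i}$.

We may assume that every participant makes all $E$ calls. The states then depend only on the sampling and the oracle's coins.

**Proposition 1.** *There is a universal $M_0$ such that every design yields functions $\Psi$ and $(P_z)_{z\in\mathcal Z}$ on $\mathbb R^d$, depending on a random isometry $U$, with the following properties. Let $f_i=\Psi-\sum_z\pi_i(z)P_z$ and $f=\frac1N\sum_if_i$.*

*(a) Each $f_i$ is $M_0$-smooth and $M_0\sqrt{1+J\rho}$-Lipschitz. Moreover,*
$$f(0)-\inf f\le M_0J\rho,\qquad \sum_z\pi_i(z)\|\nabla P_z\|^2\le M_0^2m\rho^2 .$$

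*(b) Suppose that a call exposing $z$ returns $\nabla\Psi$ minus a fixed multiple of $\nabla P_z$, and that any other call returns $\nabla\Psi$. Let $d$ be large enough. Then for every $T$-round method, with probability at least $3/4$, either a leaf is open in $Z^T$ or $\min_t\|\nabla f(w^t)\|\ge\rho/25$.*

### B.2 Final Lower Bound

For a design with $\rho\ge100M_0\epsilon/G$, set
$$
\lambda=\frac{50M_0\epsilon}{L\rho},\qquad J=\Big\lfloor\frac\Delta{2L\lambda^2\rho}\Big\rfloor,\qquad F_i(w)=\frac{L\lambda^2}{M_0}f_i(w/\lambda).
$$
The condition on $\epsilon$ gives $J\ge1$, so $J=\Theta(\rho L\Delta/\epsilon^2)$. Each $F_i$ is $L$-smooth, and the initial gap is at most $\Delta$. The Lipschitz constant is at most $\sqrt{L^2\lambda^2+L\Delta/2}\le G$.

After scaling, the gradient threshold in (b) is $2\epsilon$. The second moment in (a) is at most $M_1m\epsilon^2$, where $M_1=(50M_0)^2$.

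If a leaf is open with probability at most $1/4$, the left side of (2), averaged over $U$, is at least $2\epsilon^2$. Then (2) fails for some fixed $U$. Hence a successful method can exist only if
$$
\Pr(\text{a leaf is open in }Z^T)>1/4.\tag{5}
$$
We apply this to three designs.

**Design I: rounds and gradient calls.** Take $m=128$, one atom per type, no barred atoms, and a small constant $\rho$. Client $i$ holds the single atom $z=i\bmod m$.

Put $p=\min\{1,M_1m\epsilon^2/\sigma^2\}$. With probability $p$, a call exposes $z$ and returns $\nabla\Psi-\nabla P_z/p$. Otherwise it returns $\nabla\Psi$. After scaling, this oracle satisfies Assumption 1.

A child needs at least two distinct atoms. The greatest open depth therefore rises by at most one from $Z^{t-1}$ to $Z^{t,i}$, and by at most two from $Z^{t-1}$ to $Z^t$. It does not rise in a round without exposures. Markov's inequality and (5) give $T\min\{1,KEp\}\ge J/8$, so
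$$T=\Omega\big((L\Delta/\epsilon^2)(1+n/K)\big).$$

**Barring recent contributors.** In the next two designs, each atom has a single owner and $\pi$ gives every owner mass $1/N$. Set $O_{\rm root}=\emptyset$. Let $O_{aW}$ be the union of $O_a$ and the owners of the atoms of $W$, unless this union has at least $4S$ members. In that case, *reset* $O_{aW}=\emptyset$. Let $\mathcal B_a$ consist of the atoms owned by $O_a$. Then $\pi(\mathcal B_a)\le4S/N\le1/8$.

Suppose that the leaf $W_1\cdots W_J$ is open. Let $t_l$ be the round in which its prefix of length $l$ opens, with $t_0=1$. Let $o_l$ be the number of owners in $W_l$. All atoms of $W_l$ were exposed during rounds $t_{l-1},\dots,t_l$.

Cut the path into phases after each reset. Within a phase, the owner sets are disjoint because earlier owners are barred. Rounds $t,\dots,t'$ contain at most $2S+R(t'-t)$ distinct participants. A completed phase spanning these rounds has at least $4S$ owners, and hence at most $2R(t'-t)$. An unfinished phase has fewer than $4S$. Therefore
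$$
\sum_{l=1}^Jo_l\le2RT+4S\le6RT.\tag{6}
$$

**Design II: heterogeneity.** Let $m$ be the largest multiple of $64$ not exceeding $\min\{N,(G/(100M_0\epsilon))^2\}$, and put $\rho=m^{-1/2}$. Client $i$ owns one atom, of type $i\bmod m$, and returns exact gradients. The conditions on $N$ and $\epsilon$ ensure $m\ge128$ and $\rho\le c_0/\ell$.

Here $o_l\ge m'$, so (5) and (6) give
$$
T\ge\frac{Jm'}{6R}=\Omega\Big(\frac{L\Delta}{\epsilon^2}\cdot\frac{\min\{G/\epsilon,\sqrt N\}}R\Big).
$$

**Design III: noise and stickiness.** Let $m$ be the largest multiple of $64$ not exceeding $\sigma^2/(M_1\epsilon^2)$. If $m<128$, then $n=O(1)$ and Design I already covers the last term.

Otherwise each client owns one atom of every type, and $\pi_i$ is uniform on these atoms. A call draws $z\sim\pi_i$, exposes it, and returns $\nabla\Psi-\nabla P_z$. After scaling, Assumption 1 holds. Take $\rho=c_0/\ell=\Omega(1/\mathcal L)$, which the condition on $\epsilon$ permits.

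Given the past, a client participates with probability at most $C/S$. Its number $X$ of participations in $b+1$ consecutive rounds thus satisfies $\mathbb E2^X\le4^{(b+1)C/S}$. By a union bound, with probability at least $3/4$, all clients and intervals satisfy
$$X\le\ell'+2bK/S,\qquad \ell'=2+\log_2(4NT^2).$$
We may assume that $T$ is below the claimed bound, so $\ell'=O(\mathcal L)$.

By (5), this event and an open leaf occur together for some outcome. Write $B=T/J$. By (6) and $\sum_l(t_l-t_{l-1})\le T$, some $l$ has both $o_l\le18RB$ and $t_l-t_{l-1}\le3B$. Each participation exposes at most $E$ atoms, so
$$
m'\le18ERB\,(\ell'+6BK/S).
$$
Since $m'=\Theta(En)$, this gives
$$B=\Omega\Big(\min\Big\{\frac n{R\mathcal L},\sqrt{\frac{nS}{RK}}\Big\}\Big).$$
Finally, $J=\Omega(L\Delta/(\epsilon^2\mathcal L))$. Taking the largest of the three bounds proves Theorem 3, given Proposition 1. ∎

### B.3 Construction and Regularity

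Put $\alpha=\Gamma\rho$, where the universal constant $\Gamma$ is fixed in §B.4. We then choose $c_0$ small enough that $\alpha\ell\le1/2$. The constants hidden in Lemmas 1 and 2 do not depend on $\Gamma$.

**Coordinates.** The space $\mathcal H$ is the orthogonal sum of the following blocks.

- Each non-root node has a scalar $x_a$. At the root, $x_a$ denotes the constant $1$.
- Each non-leaf node has Euclidean blocks $y_a^k$ for $0\le k\le\ell$, indexed by the words in $\mathcal Z^{2^k}$.
- Each non-leaf node and type $u$ have blocks $v_{a,u}^k\in\mathbb R^{\mathcal Z_u}$ for $0\le k\le\ell$, with inner product
$$\langle v,v'\rangle_{(k)}=v\cdot v'+4^{-k}(\mathbf 1\cdot v)(\mathbf 1\cdot v').$$

We write $\|\cdot\|$ for the norm of $\mathcal H$ and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for coordinate norms. Note that
$$
\tfrac12\|v\|_{(k)}\le\|v\|_{(k+1)}\le\|v\|_{(k)},\qquad\|v\|_{(\ell)}^2\le2\|v\|_2^2.\tag{7}
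$$
Atoms of one type are correlated in $v^0$ and nearly orthogonal in $v^\ell$. The $y$ blocks then record in a word which atoms were used.

**Feasible set and reward.** Let $\beta_k=\frac12(4m')^{-2^{k-1}}$, so that $\beta_0^{-2}=m/4$ and $\beta_{k+1}=2\beta_k^2$. Let $\mathcal Q$ be the compact convex set of nonnegative points with
$$
\sum_{|a|=j}x_a^2\le1,\qquad\|v_{a,u}^k\|_{(k)}\le\frac{\alpha x_a}{\sqrt m},\qquad\|y_a^k\|_2\le\alpha x_a,\qquad\|y_a^k\|_\infty\le\alpha\beta_kx_a .
$$
A level or block is *full* if its constraint among the first three is tight. A coordinate of $y_a^k$ is *capped* if it attains the fourth bound.

Write $v_a^\ell=(v_{a,u}^\ell)_u\in\mathbb R^{\mathcal Z}$. On $\mathcal Q$, define
$$
\Phi=\frac\alpha2\sum_{|a|\ge1}x_a^2+\sum_{|a|<J}\Big[\sum_{u}\sum_{k<\ell}\langle v_{a,u}^k,v_{a,u}^{k+1}\rangle_{(k+1)}+v_a^\ell\cdot y_a^0+\sum_{k<\ell}\frac{(y_a^k\otimes y_a^k)\cdot y_a^{k+1}}{\alpha x_a}+\sum_Wy_a^\ell(W)\,x_{aW}\Big].
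$$
The last sum runs over the children of $a$. Each quotient and its gradient extend by zero to $x_a=0$.

We need three properties of $\Phi$.

1. Each level contributes at most $(2\ell+1)\alpha^2+3\alpha/2$. Hence $0\le\Phi\le3\alpha J$.
2. $\Phi$ is $\Lambda/2$-smooth on $\mathcal Q$ for a universal $\Lambda\ge4$. Indeed, $(y\otimes y)\cdot y'/s$ has bounded Hessian when $\|y\|,\|y'\|\le s$. Each vector block occurs in at most two terms, and $x_a$ enters the $\ell$ quotients through $s=\alpha x_a$, where $\ell\alpha^2\le1$.
3. All partial derivatives of $\Phi$ are nonnegative. For $x_{aW}$, the quotients contribute at least $-\ell\alpha^2x_{aW}$, so
$$\partial\Phi/\partial x_{aW}\ge\alpha x_{aW}/2+y_a^\ell(W).\tag{8}$$

**The shared function.** Let $D=\dim\mathcal H$ and $\delta=\rho^2/D$. Let $U:\mathcal H\to\mathbb R^d$ be a uniformly random linear isometry. For $\nu\in\{0,1\}$, define the Moreau envelope
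$$
\mathcal E_\nu(w)=\min_{q\in\mathcal Q}\Big\{\frac\Lambda2\|w-Uq\|^2+\nu\big(3\alpha J-\Phi(q)\big)+\delta\|q\|_1\Big\}.\tag{9}
$$
The objective is $\Lambda/2$-strongly convex in $q$. Its minimizer $q_\nu(w)$ is therefore unique and $2$-Lipschitz in $w$. By Danskin's theorem, $\nabla\mathcal E_\nu=\Lambda(w-Uq_\nu)$. Thus $\mathcal E_\nu$ is $3\Lambda$-smooth and $\|\nabla\mathcal E_\nu\|^2\le2\Lambda\mathcal E_\nu$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $b=6\alpha J+2$. Let $\psi(s)=s$ for $s\le b$ and $\psi(s)=2\sqrt{bs}-b$ for $s\ge b$. For a large radius $r_0$, set
$$
\tilde{\mathcal E}=\frac\Lambda2\|w\|^2+\chi(\|w\|/r_0)\Big(\mathcal E_1-\frac\Lambda2\|w\|^2\Big),\qquad\Psi=\psi\circ\tilde{\mathcal E}.
$$

**Lemma 1.** *For $r_0$ large enough, independently of $d$ and $U$, the function $\Psi\ge0$ is $O(1)$-smooth and $O(\sqrt b)$-Lipschitz, and $\Psi(0)\le3\alpha J$. If $\|\nabla\Psi(w)\|<1$, then $\|w\|<r_0$ and $\nabla\Psi(w)=\nabla\mathcal E_1(w)$.*

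*Proof.* Taking $q=0$ gives $\mathcal E_1(0)\le3\alpha J$. The gradient of $\mathcal E_1-\frac\Lambda2\|w\|^2$ is $-\Lambda Uq_1$, which is bounded in terms of the design alone. The terms that the cutoff adds to the smoothness constant therefore vanish as $r_0\to\infty$.

For the same reason, when $r_0$ is large and $\|w\|\ge r_0$, we have $\tilde{\mathcal E}\ge b$ and $\Lambda\tilde{\mathcal E}\le\|\nabla\tilde{\mathcal E}\|^2\le3\Lambda\tilde{\mathcal E}$. Inside the ball, $\tilde{\mathcal E}=\mathcal E_1$, and (9) gives $\|\nabla\mathcal E_1\|^2\ge2\Lambda(\mathcal E_1-b/2)$.

Now $\psi'(s)=\min\{1,\sqrt{b/s}\}$ and $|\psi''(s)|\le1/(2s)$ almost everywhere. The chain rule gives both regularity bounds. It also gives $\|\nabla\Psi\|^2\ge\Lambda b\ge1$ wherever $\tilde{\mathcal E}\ge b$. ∎

**The atom functions.** Let $e_{a,z}$ be the coordinate vector of atom $z$ in its block $v_{a,u}^0$. Then $\|e_{a,z}\|^2=2$, and $\langle e_{a,z},e_{a,z'}\rangle\ge1$ for atoms of the same type.

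Write $\xi=U^*w$, and let $X_a$ be its $x_a$ coordinate, with $X_{\rm root}=1+\delta$. Put
$$
\eta_{a,z}(\xi)=\rho\sqrt m\,\langle\xi,e_{a,z}\rangle,\qquad s_a=(X_a-\delta)_+,\qquad\phi_{a,z}=\big(X_a-\delta+\eta_{a,z}(\xi)\big)_+ .
$$
Define
$$
\gamma_j=\chi(\mathcal E_0)\,\chi\Big(8\sum_{|a|=j}s_a^2-8\Big)\,\chi\Big(8\sum_{|a|>j}s_a^2\Big),\qquad
g_{j,z}=\frac12\sum_{|a|=j,\ z\notin\mathcal B_a}(\phi_{a,z}^2-s_a^2),
$$
and $P_z=\sum_{j<J}\gamma_jg_{j,z}$. We enlarge $r_0$ so that $\mathcal E_0>2$, and hence $P_z=0$, whenever $\|w\|\ge r_0$.

**Lemma 2.** *Let a law $\mu$ give each type mass at most $\theta$, and suppose $\varrho=\rho\sqrt{m\theta}\le1$. Then $P_\mu=\sum_z\mu(z)P_z$ is $O(1)$-smooth, and*
$$|P_\mu|+\|\nabla P_\mu\|=O(\varrho),\qquad\sum_z\mu(z)\|\nabla P_z\|^2=O(m\rho^2).$$

*Proof.* Each factor of $\gamma_j$ is bounded, $O(1)$-Lipschitz and $O(1)$-smooth. The closed supports of the gates $\gamma_j$ are disjoint, so it suffices to consider one $j$.

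On the support of $\gamma_j$, we have $\sum_{|a|=j}s_a^2\le5/4$, and $\xi$ is within distance $1$ of $\mathcal Q$. Thus the part $\xi_j$ of $\xi$ in the level-$j$ blocks $v^0$ has norm at most $2$.

For arrays indexed by $(a,z)$, write $\|\eta\|_\mu^2=\sum_z\mu(z)\sum_{|a|=j}\eta_{a,z}^2$. For every $h\in\mathcal H$, Cauchy–Schwarz gives
$$
\|\eta(h)\|_\mu\le\sqrt2\,\varrho\,\|h_j\|.\tag{10}
$$
Since $\frac12(\cdot)_+^2$ is $1$-smooth, (10) shows that $\sum_z\mu(z)g_{j,z}$ is $O(1)$-smooth.

Next, $|\phi_{a,z}-s_a|\le|\eta_{a,z}(\xi)|$. Writing $h_a$ for the $x_a$ coordinate of $h$ (zero at the root), we have
$$
Dg_{j,z}[h]=\sum_{|a|=j,\ z\notin\mathcal B_a}\big[(\phi_{a,z}-s_a)h_a+\phi_{a,z}\,\eta_{a,z}(h)\big].
$$
By (10), the $\mu$-average of $g_{j,z}$ has value and gradient $O(\varrho)$ on the support of $\gamma_j$. The product rule proves the claims about $P_\mu$.

For a single atom, $\|\eta_{\cdot,z}(\xi)\|_2\le3\rho\sqrt m$. The same formulas give $\|\nabla P_z\|=O\big(\rho\sqrt m\,(1+\|\eta_{\cdot,z}(\xi)\|_2)\big)$. Squaring and averaging with (10) finishes the proof. ∎

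Lemma 2 applies to each $\pi_i$ with $\varrho\le1$, and to $\pi$ with $\varrho=\sqrt2\rho$. Together with Lemma 1, this proves Proposition 1(a).

### B.4 No Stationary Point before a Leaf

**Lemma 3.** *If $\|\nabla f(w)\|<\rho/25$, then $\|w\|<r_0$ and $q_1(w)$ has $x_a>0$ at some leaf $a$.*

*Proof.* Lemma 2 gives $\|\nabla\Psi(w)\|\le M\rho<1$ for a universal $M$ that does not depend on $\Gamma$. Put $q=q_1(w)$. By Lemma 1, $\|w\|<r_0$ and $\nabla\Psi=\Lambda(w-Uq)$.

Optimality in (9) shows that every direction $h$ feasible at $q$ satisfies
$$
D\Phi(q)[h]+\langle\nabla\Psi,Uh\rangle\le\rho^2\|h\|.\tag{11}
$$
Fix $\Gamma=10(M+1)$, so that $D\Phi(q)[h]\le\alpha\|h\|/10$. Call $D\Phi(q)[h]$ the *slope* of a unit direction $h$. Feasible directions form a convex cone, so we may combine them with weights equal to their slopes. This yields:

> (∗) The squared slopes of orthonormal, nonnegative, feasible directions sum to at most $\alpha^2/100$.

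Suppose that $x$ vanishes on the leaves. Let $j<J$ be the last full level, counting the root level as full.

*Step 1: later levels are small.* Every $x_a$ with $|a|>j$ can be increased. By (8) and (∗), $\sum_{|a|>j}x_a^2\le0.04$.

*Step 2: few types are stalled.* Give each pair $(a,u)$ with $|a|=j$ and $x_a>0$ the weight $x_a^2/m$. These weights sum to $1$. Call the pair *idle* if $v_{a,u}^0$ is not full, *complete* if all its blocks are full, and *stalled* otherwise.

A stalled pair has a full block $v^k$ followed by a block $v^{k+1}$ that is not full. Increase the latter in the direction $v^k$. By (7), the slope is at least $\|v^k\|_{(k+1)}\ge\alpha x_a/(2\sqrt m)$. By (∗), stalled pairs have total weight at most $0.04$.

*Step 3: few nodes have many complete types.* Call $a$ *rich* if at least $m/2$ of its types are complete. We exhibit feasible coordinate directions whose squared slopes sum to at least $\alpha^2x_a^2/8$. There are three cases.

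- *$y_a^0$ is not full.* Fewer than $m/4$ of its coordinates are capped, so at least $m/4$ complete types contain no capped coordinate. By (7), each of them contributes at least $\|v_{a,u}^\ell\|_2^2\ge\alpha^2x_a^2/(2m)$.
- *$y_a^k$ is full and $y_a^{k+1}$ is not.* The slopes in the latter block dominate $y_a^k\otimes y_a^k/(\alpha x_a)$, which has norm $\alpha x_a$. On capped coordinates this vector is at most $y_a^{k+1}/2$. The uncapped coordinates thus contribute at least $\frac34\alpha^2x_a^2$.
- *$y_a^\ell$ is full.* At most $2^{|\mathcal Z|}(m')^{2^\ell}$ words have fewer than $m'$ distinct atoms. Since $\beta_\ell^2=\frac14(4m')^{-2^\ell}$ and $2^\ell\ge|\mathcal Z|$, they carry at most a quarter of $\|y_a^\ell\|_2^2$. By (8), the coordinates $x_{aW}$ of the children contribute at least $\frac34\alpha^2x_a^2$.

By (∗), $\sum_{a\text{ rich}}x_a^2\le0.08$. Complete pairs therefore have weight at most $0.58$, and idle pairs have weight at least $0.38>3/8$.

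*Step 4: idle types give a descent direction.* Choose an atom $z_u$ of each type and set
$$h=\sum_{(a,u)\text{ idle}}\frac{x_a}{\sqrt m}\,e_{a,z_u}.$$
This direction is nonnegative and feasible, and $\|h\|\le\sqrt2$. By (11), $\langle\nabla\Psi,Uh\rangle\le2\rho^2$.

We have $\|w-Uq\|=O(\rho)$, so $\|s-x\|_2=O(\rho)$ and $\mathcal E_0(w)=O(\rho^2)$. By Step 1, $\gamma_j=1$ near $w$ when $c_0$ is small. Hence
$$
\langle\nabla P_\pi,Uh\rangle=\sum_{|a|=j}\sum_{z\notin\mathcal B_a}\pi(z)\,\phi_{a,z}\,\eta_{a,z}(h).
$$
By (10), replacing $\phi_{a,z}$ with $x_a$ changes this sum by $O(\rho^2)$. We have $\eta_{a,z}(h)\ge\rho x_a$ on idle types and $\eta_{a,z}(h)=0$ elsewhere. Each type has mass at least $1/(2m)$, and $\pi(\mathcal B_a)\le1/8$. Thus
$$
\langle\nabla P_\pi,Uh\rangle\ge\rho\Big(\frac3{16}-\frac18\Big)-O(\rho^2).
$$
Since $f=\Psi-P_\pi$, we get $\|\nabla f(w)\|\ge\rho/(16\sqrt2)-O(\rho^2)>\rho/25$ for small $c_0$. This is a contradiction. ∎

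### B.5 Bounded Information

Fix a state $Z$. The *visible* coordinates are $x_a$ for open $a$, the coordinates of $v_{a,u}^k$ indexed by $Z_a$, and the coordinates of $y_a^k$ indexed by words over $Z_a$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto their span. Put
$$\delta'=\delta\big/\max\{2\Lambda(1+|\mathcal Z|),\ 1+2\rho\sqrt m\}.$$
Call $w$ *tame* for $Z$ if $\|(\mathrm{Id}-\Pi)U^*w\|<\delta'$.

**Lemma 4.** *If $w$ is tame, then $q_0(w)$ and $q_1(w)$ are supported on visible coordinates.*

*Proof.* Let $q=q_\nu(w)$, $q'=\Pi q$ and $r=q-q'$. On the $x$ and $y$ blocks, $\Pi$ erases the invisible coordinates. In a block $v^k$ with visible set $Y$, it maps each invisible coordinate vector to
$$\frac{4^{-k}}{1+4^{-k}|Y|}\,\mathbf 1_Y .$$
Thus $q'\ge0$, no block norm increases, and all blocks at closed nodes vanish. Hence $q'\in\mathcal Q$.

The same formula gives $\mathbf 1\cdot r\ge0$ in every block. Writing $q^{\rm inv}$ for the invisible part of $q$, it also gives
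$$
\|q\|_1-\|q'\|_1\ge\frac{\|q^{\rm inv}\|_1}{1+|\mathcal Z|}\ge\frac{\|r\|}{2(1+|\mathcal Z|)}.
$$

We claim that $D\Phi(q')[r]\le0$. Every monomial of $\Phi$ with an invisible $x$ or $y$ coordinate in its numerator has at least two invisible factors there. The quotients at closed nodes have zero gradient. So the partial derivatives in invisible $x$ and $y$ coordinates vanish at $q'$.

In a block $v^k$, the vector $r$ is orthogonal to all visible vectors under $\langle\cdot,\cdot\rangle_{(k)}$. The coupling with the preceding block therefore contributes zero. The coupling with the following block pairs $r$ with a nonnegative visible vector, using a rank-one coefficient smaller than $4^{-k}$. Since $\mathbf 1\cdot r\ge0$, it contributes at most zero. This proves the claim.

Smoothness now gives $\Phi(q)-\Phi(q')\le\frac\Lambda4\|r\|^2$. The objective in (9) is therefore larger at $q$ than at $q'$ by at least
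$$
\frac\Lambda2\|r\|^2-\Lambda\delta'\|r\|-\frac\Lambda4\|r\|^2+\frac{\delta\|r\|}{2(1+|\mathcal Z|)}\ge\frac\Lambda4\|r\|^2 .
$$
As $q$ is the minimizer, $r=0$. ∎

At a tame point, every closed node has $|X_a|+|\eta_{a,z}(\xi)|<\delta$, so $s_a=\phi_{a,z}=0$. Suppose that $z\in Z_a\cup\mathcal B_a$ at every open non-leaf node. On the open set of tame points, $\Psi$ and $P_z$ then agree with *restricted formulas*, which minimize (9) over visible coordinates and omit the closed nodes. These formulas depend on $U$ only through $U\Pi$.

*Proof of Proposition 1(b).* Condition on the sampling and on the coins of the oracle and the method. This fixes all states.

Consider a simulated run that answers client $i$ in round $t$ with the restricted formulas for $Z^{t,i}$. Queries of norm above $2r_0$ receive their true answers, which do not depend on $U$. Each query of client $i$ in round $t$ is then a function of $U\Pi$, where $\Pi$ belongs to $Z^{t,i}$. Likewise, each model $w^t$ is a function of $U\Pi$ for the state $Z^T$.

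Given $U\Pi$, the image of any unit vector in $\ker\Pi$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. A query or model $w$ with $\|w\|\le2r_0$ thus satisfies
$$
\mathbb E\big[\|(\mathrm{Id}-\Pi)U^*w\|^2\,\big|\,U\Pi\big]\le\frac{4r_0^2D}{d-D}.
$$
There are at most $KET+T+1$ such points. For large $d$, Markov's inequality and a union bound show that all of them are tame with probability at least $3/4$. On this event, the real and simulated runs coincide by induction over the calls.

If no leaf is open in $Z^T$, Lemma 4 shows that $q_1(w^t)$ vanishes on the leaves whenever $\|w^t\|\le2r_0$. Lemma 3 then gives $\|\nabla f(w^t)\|\ge\rho/25$ for every $t$. ∎
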